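\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\ec}{\epsilon_c}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Act}{\mathit{Act}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A Short Convergence Proof for\\ Stochastic Reward Machine Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for SRMI}
\institute{}
\maketitle

\begin{abstract}
Stochastic reward machines describe rewards that are noisy and depend on an
agent's history. Corazza, Gavran, and Neider proposed an algorithm, SRMI, for
inferring them, and their main theorem says that it converges to a machine with
the correct expected rewards. We give a short, self-contained proof. It rests on
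one observation: almost surely, each possible reward is rejected by only
finitely many hypotheses. The proof also lowers the required episode length from
exponential to linear in the size of the environment. Our statement spells out
two provisos that the original omits, one on how hypotheses are repaired and one
on how often they are updated. Two small examples show that the theorem is false
if either is dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many reinforcement learning tasks, the reward for an action depends on what
happened earlier in the episode. A \emph{reward machine} stores the relevant part
of this history in a finite automaton. A \emph{stochastic reward machine} (SRM)
also allows the rewards to be noisy.

Corazza, Gavran, and Neider~\cite{srmi} introduced SRMs and the inference
algorithm SRMI. The algorithm keeps a hypothesis machine, revises it when a reward
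is too far from the predicted mean, and then re-estimates all means from past
episodes. Their main result~\cite[Theorem~1]{srmi} says that, under a separation
assumption on the noise, the hypotheses converge to an SRM that is equivalent in
expectation to the true one.

Their proof passes through five lemmas and three corollaries, and imports two
results of Xu et al.~\cite{jirp}. It sorts counterexamples into two types, argues
that those of the structural type are found whenever they exist, and then studies
the distribution of the samples from which the means are estimated.

In this paper, we look at one reward value at a time. If the hypothesis regards a
possible reward as too high, then the next episode refutes it with a fixed
positive probability, and after that no hypothesis makes this mistake again. So
each possible reward is eventually accepted for good. From this point on,
convergence is a deterministic statement about intervals. We need no types of
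counterexamples, no independence or unbiasedness of the selected samples, and no
results from~\cite{srmi} or~\cite{jirp}.

The theorem needs some care, because it is false when read literally. The
algorithm leaves open how the outputs of a hypothesis are shifted, and some
choices lead to a wrong limit. We shift only outputs that have been contradicted.
Moreover, the original proof asserts that the means are re-estimated infinitely
often, which can fail. We prove this assertion under a nondegeneracy condition,
and observe that re-estimating after every episode removes the condition.

In summary, we
1) give a short proof of the convergence theorem for SRMI,
2) show that much shorter episodes suffice, and
3) show by example that neither proviso can be dropped.

\subsection{Related Work}

Reward machines and the Q-learning variant QRM are due to Toro Icarte et
al.~\cite{icarte}. Xu et al.~\cite{jirp} infer them from counterexamples and prove
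convergence for exact rewards. Similar guarantees are known for learning with
advice~\cite{advice} and for symbolic reward machines~\cite{symbolic}. For SRMI,
the only earlier convergence argument we know is the original one~\cite{srmi}. We
keep its observation that a discarded automaton never returns, which is in the
tradition of Gold's identification in the limit~\cite{gold}, and its use of the
separation assumption to assign one mean to each transition.

For an environment $\M$ with true machine $\T$, both~\cite{jirp} and~\cite{srmi}
use episodes of length at least $2^{|\M|+1}(|\T|+1)-1$. Corazza et
al.~\cite{tcirl} note that removing cycles gives a bound equal to the product of
the sizes of the environment and the two machines being compared (see
also~\cite{advice,shehab}). That product can exceed the earlier bound when $\T$ is
large. We use instead the classical dimension argument for weighted and
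probabilistic automata~\cite{schutzenberger,tzeng}, which gives $2|\M||\T|$.

\section{Preliminaries}\label{sec:background}

This section recalls the model of~\cite{srmi} and introduces a running example.

\begin{definition}
A \textbf{labeled Markov decision process} $\M=(S,s_I,\Act,p,P,L)$ has finite sets
$S$ of states, $\Act$ of actions and $P$ of propositions, an initial state $s_I$,
transition probabilities $p(s,a,s')$, and labels $L(s,a,s')\in 2^P$. Its size is
$|\M|=|S|$. A trajectory from $s_I$ is \textbf{attainable} if all its steps have
positive probability. We then call its label sequence attainable too.
\end{definition}

Episodes start in $s_I$ and last $m$ steps. We write $W$ for the finite set of
nonempty attainable label sequences of length at most $m$.

\begin{definition}
A \textbf{stochastic reward machine} consists of a finite state set $V$, an initial
state $v_I$, a function $\delta\colon V\times 2^P\to V$, and a reward distribution
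$\sigma(e)$ for each \textbf{transition} $e\in V\times 2^P$. Its size is $|V|$, and
its \textbf{structure} is $(V,v_I,\delta)$, up to renaming of states.
\end{definition}

Let $\delta(u)$ be the state reached on the label sequence $u$. The sequence
$w=u\ell$ \emph{ends on} the transition $(\delta(u),\ell)$, and the output of the
machine at $w$ is the output of that transition.

Rewards come from an unknown SRM $\T$. When the labels of the current episode so
far are $w$, the agent is paid a fresh sample from the output of $\T$ at $w$. Let
$\mu_w$ be the mean of this distribution, and let $[a_w,b_w]$ be the smallest closed
interval that carries it. As in~\cite[Sections~3 and~4.2]{srmi}, each output of $\T$
is bounded, symmetric about its mean, and either continuous or a point mass. We
put $I_w=(a_w,b_w)$ in the continuous case and $I_w=\{\mu_w\}$ otherwise.

\begin{definition}
Two SRMs are \textbf{equivalent in expectation} over $\M$ if their outputs have the
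same mean at every nonempty attainable label sequence, of any length.
\end{definition}

The restriction to attainable sequences is explicit in~\cite{jirp} and implicit
in the proof in~\cite{srmi}. No learner receives information about any other
sequence.

Our running example is called \emph{Market}. In its first step, the agent sells at
one of two stalls, with labels $\alpha$ and $\beta$. It then stays in a sink state
with label $\emptyset$. The machine $\T$ has one state. It outputs the uniform
distribution $U([10,11])$ on $\alpha$, $U([20,22])$ on $\beta$, and $0$ otherwise.

\section{Inferring SRMs}\label{sec:methods}

In Section~\ref{sec:srmi} we describe SRMI, and in Section~\ref{sec:theorem} we
state the convergence theorem. The following is Assumption~1 of~\cite{srmi}.
Market satisfies it with $\ec=1$.

\begin{assumption}\label{ass}
The agent knows the largest half-width $\ec>0$ of the intervals of the outputs of
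$\T$. Any two outputs whose intervals fit into one closed interval of length $2\ec$
have the same mean.
\end{assumption}

\subsection{The SRMI algorithm}\label{sec:srmi}

A hypothesis $\Hy$ outputs $U([h(e)-\ec,h(e)+\ec])$ on each transition $e$, so it is
given by its structure and its means $h(e)$. We write $h(w)=h(e)$ if $w$ ends on $e$.
A \emph{trace} is the sequence of labels and rewards of an episode.

\begin{definition}
An SRM \textbf{accepts} a reward $r$ on a transition if $r$ is within $\ec$ of the
mean of that transition, and \textbf{rejects} it otherwise. It is
\textbf{consistent} with a trace if it accepts each reward of the trace on the
transition taken at that step.
\end{definition}

SRMI keeps the set $A$ of all traces and a set $X$ of counterexamples, both
initially empty. It starts from a hypothesis $\Hy_1$ with at most $|\T|$ states,
for instance a single one.\footnote{For a larger $\Hy_1$, the proof works with
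$|\M|(|\T|+|\Hy_1|)$ in place of $2|\M||\T|$.} Episode $n$ is played by QRM with the
hypothesis $\Hy_n$. All we use about QRM is that it is $\epsilon$-greedy: whatever
the past, each action has probability at least $\epsilon/|\Act|>0$. The trace is
added to $A$. If $\Hy_n$ is consistent with it, then $\Hy_{n+1}=\Hy_n$. Otherwise
the trace is added to $X$, and SRMI performs an \emph{update}:
\begin{enumerate}[label=(\arabic*)]
\item If some hypothesis with the structure of $\Hy_n$ is consistent with $X$, let
  $\Hy'_n$ be one. We call it a \emph{repair}. Otherwise, let $\Hy'_n$ be a
  smallest hypothesis consistent with $X$.
\item (\emph{Estimates}.) For each transition $e$ of $\Hy'_n$, let $R_n(e)$ be the
  set of rewards paid on $e$ in those traces of $A$ that are consistent with
  $\Hy'_n$. Give $\Hy_{n+1}$ the structure of $\Hy'_n$ and the means
  \[
    h_{n+1}(e)=\tfrac12\bigl(\min R_n(e)+\max R_n(e)\bigr).
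  \]
\end{enumerate}

Two choices are left open in~\cite{srmi}. The first is the value of $h_{n+1}(e)$
when $R_n(e)$ is empty. We use $0$, and any other constant would do. The second is
which repair to take.

\begin{definition}
A repair is \textbf{conservative} if $h'_n(e)=h_n(e)$ for every transition $e$ on
which $\Hy_n$ rejected no reward of episode $n$.
\end{definition}

The contradicted outputs may be shifted to any values consistent with $X$. A
conservative repair exists whenever any repair does, because consistency
constrains each transition separately and $\Hy_n$ is consistent with the earlier
counterexamples (Lemma~\ref{lem:structure}). So this is only a rule for choosing
among the repairs that SRMI allows.

\subsection{Convergence in the limit}\label{sec:theorem}

We say that the hypotheses \emph{converge} if their structure is eventually constant
and the mean of every transition converges. We call a number \emph{preset} if it is
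$0$, a mean of $\Hy_1$, or the value of a point mass of $\T$.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and run SRMI with $\epsilon$-greedy exploration,
conservative repairs, and episode length $m\ge 2|\M||\T|$. Then the following hold
almost surely.
\begin{enumerate}[label=(\alph*)]
\item If \emph{Estimates} runs infinitely often, then the hypotheses converge to an
  SRM that is equivalent in expectation to $\T$ over $\M$.
\item \emph{Estimates} does run infinitely often, provided that some $w\in W$ has
  $b_w-a_w=2\ec$ and a mean $\mu_w$ that is not preset.
\end{enumerate}
\end{theorem}

Since $2|\M||\T|\le 2^{|\M|+1}(|\T|+1)-1$, the theorem covers every episode length
allowed in~\cite{srmi}. When the deterministic rewards and the initial means are all
$0$, the condition in~(b) only asks that a widest reward distribution can occur and
has nonzero mean.

The complete proof is in Appendix~\ref{sec:proofs}. The structure settles because
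there are finitely many candidates. Every possible reward is eventually accepted,
so the rewards on one transition span at most $2\ec$ and, by Assumption~\ref{ass},
have a common mean. Every trace is eventually used by \emph{Estimates}, so the
midpoints converge to that mean.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, suppose that \emph{Estimates} is also run, with
$\Hy'_n=\Hy_n$, after each episode that is not a counterexample. Then the conclusion
of~(a) holds almost surely for every $\T$ that satisfies Assumption~\ref{ass}.
\end{corollary}

Indeed, in such an episode $\Hy_n$ is a conservative repair of itself, and the proof
of~(a) applies unchanged.

\section{Examples}\label{sec:examples}

We now show on Market that both provisos are needed. In both examples,
Assumption~\ref{ass} holds with $\ec=1$, and $\Hy_1$ has one state and all means $0$.
The structure never changes, and $h_n(\emptyset)=0$ throughout. Let $r\in(10,11)$ be
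the reward of the first $\alpha$-episode. This episode is a counterexample.

\subsubsection*{Arbitrary repairs}
Let each repair choose the least mean consistent with $X$ on every transition that
occurs in $X$. While $X$ holds just the first $\alpha$-trace, every repair has
$h'_n(\alpha)=r-1$. So \emph{Estimates} keeps exactly the $\alpha$-traces with reward
at most $r$, and $h_{n+1}(\alpha)\in[10,r]$. Such a hypothesis accepts all of
$[10,11]$, so no second $\alpha$-trace ever enters $X$. There are infinitely many
updates by Theorem~\ref{thm}(b), whose proof allows arbitrary repairs. Almost
surely, therefore,
\[
  h_n(\alpha)\longrightarrow (10+r)/2<10.5=\mu_\alpha .
\]
This also refutes, for arbitrary repairs, the claim in the proof
of~\cite[Lemma~6]{srmi} that \emph{Estimates} eventually uses all traces.

\subsubsection*{Finitely many updates}
Change the output on $\beta$ to $U([-1,1])$. With positive probability, the first
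episode is an $\alpha$-episode. Whatever the repair, $\Hy_2$ then has mean $r$ on
$\alpha$ and $0$ elsewhere. It accepts every possible reward and is never updated,
although $r\ne 10.5$ almost surely. If we instead remove the action leading to
$\beta$, so that the widest output is unattainable, the same failure has
probability one.

\section{Conclusion}\label{sec:conclusion}

We derived the convergence of SRMI from the fact that each possible reward is
rejected only finitely often. The argument works with short episodes, and it makes
explicit what the theorem requires of repairs and updates. It concerns the inferred
machine; we have not revisited the convergence of Q-learning on top of it, or the
variant of SRMI for asymmetric noise.

\appendix
\section{Proofs}\label{sec:proofs}

\subsubsection*{Accepting rewards}
We begin with bookkeeping that also appears in~\cite{srmi}.

\begin{lemma}\label{lem:structure}
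Each hypothesis has at most $|\T|$ states and is consistent with all earlier
counterexamples. The structure is eventually constant.
\end{lemma}

\begin{proof}
The machine $\T$ is consistent with every trace, so a smallest consistent hypothesis
exists and has at most $|\T|$ states. The set $R_n(e)$ contains all rewards on $e$
from $X$, and its diameter is at most $2\ec$. Hence its midpoint is within $\ec$ of
these rewards. A structure is given up only when no means make it consistent with
$X$. Since $X$ only grows, that structure never returns, and there are finitely many
structures with at most $|\T|$ states. \qed
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:accept}
Almost surely, the following hold for every $w\in W$.
\begin{enumerate}[label=(\roman*)]
\item The rewards paid at $w$ lie in $I_w$ and come arbitrarily close to both of its
  endpoints.
\item For each $r\in I_w$, we have $|h_n(w)-r|\le\ec$ for all large $n$.
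\end{enumerate}
\end{lemma}

\begin{proof}
Fix $q\in I_w$. Let $G_n$ be the event that episode $n$ begins with $w$ and pays at
least $q$ at $w$. Whatever happened in earlier episodes, $G_n$ has probability at
least some fixed $\kappa>0$: it suffices to follow one fixed attainable trajectory
for $w$ and then draw such a reward. In particular, some $G_n$ occurs almost surely.

Let $B_n$ be the event $h_n(w)<q-\ec$, which is decided before episode $n$. If $B_n$
and $G_n$ both occur, the trace enters $X$, and by Lemma~\ref{lem:structure} no later
$B_k$ occurs. So the events $B_n\cap G_n$ are disjoint, and
\[
  \kappa\sum_n\Pr(B_n)\;\le\;\sum_n\Pr(B_n\cap G_n)\;\le\;1 .
\]
By the first Borel--Cantelli lemma, almost surely only finitely many $B_n$ occur.

Apply this argument and its mirror image to all $q$ in a countable dense subset of
$I_w$. This gives~(i), as a reward at $w$ lies in $I_w$ almost surely. It gives~(ii),
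as each $r\in I_w$ satisfies $q\le r\le q'$ for some $q,q'$ in that subset. \qed
\end{proof}

\subsubsection*{Estimating the means}
Fix a run for which Lemma~\ref{lem:accept} holds, and read all traces in its final
structure. Call a transition $e$ \emph{used} if some $w\in W$ ends on it, and let
$I_e$ be the union of the sets $I_w$ for these $w$. By~(ii), any two points of $I_e$
are within $\ec$ of a common $h_n(e)$, so $I_e$ has diameter at most $2\ec$. By
Assumption~\ref{ass}, all these $w$ have the same mean $\mu_e$. Their sets $I_w$ are
symmetric about $\mu_e$, so $I_e$ is the largest of them. Consequently, (i) and~(ii)
hold with $e$ in place of $w$.

\emph{Estimates} selects traces with $\Hy'_n$ rather than $\Hy_n$, so we need~(ii) for
the repairs too. This is the only place where we use that they are conservative.
Limits involving $h'_n$ or $R_n$ are taken along the updates.

\begin{lemma}\label{lem:repair}
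For each used $e$ and each $r\in I_e$, we have $|h'_n(e)-r|\le\ec$ at all but finitely
many updates.
\end{lemma}

\begin{proof}
If the current hypothesis rejects a reward on $e$ in only finitely many episodes, then
eventually $h'_n(e)=h_n(e)$, and~(ii) applies.

Otherwise, up to reflection, infinitely many episodes $n$ pay a reward below
$h_n(e)-\ec$ on $e$. Translate so that $I_e$ has endpoints $\pm c$, where $c\le\ec$.
Let $x\ge -c$ be the infimum of the rewards on $e$ in all counterexamples. Since
\emph{Estimates} uses every counterexample, $\limsup\min R_n(e)\le x$. Also
$\max R_n(e)\le c$. Therefore
\[
  x+\ec\;\le\;\limsup h_n(e)\;\le\;(x+c)/2 .
\]
This gives $x\le c-2\ec\le -c\le x$. Hence $c=\ec$ and $\min R_n(e)\to-\ec$.

Now $I_e=(-\ec,\ec)$, so~(ii) forces $h_n(e)\to0$, and the midpoint formula gives
$\max R_n(e)\to\ec$. The value $h'_n(e)$ is within $\ec$ of both extremes of $R_n(e)$,
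so it tends to $0$. Since $|r|<\ec$, the claim follows. \qed
\end{proof}

\subsubsection*{Long label sequences}
To pass from $W$ to all attainable sequences, we use the dimension argument
of~\cite{schutzenberger,tzeng}.

\begin{lemma}\label{lem:long}
Let $m\ge|\M|(|\Hy|+|\T|)$. If $h(w)=\mu_w$ for all $w\in W$, then $\Hy$ and $\T$ are
equivalent in expectation over $\M$.
\end{lemma}

\begin{proof}
Take the real vector space with a basis vector $[s,v]$ for each $s\in S$ and each state
$v$ in the disjoint union of $\Hy$ and $\T$. Its dimension is at most $m$. For a label
sequence $u$, put
\[
  z_u=\sum\bigl([s,\delta_{\Hy}(u)]-[s,\delta_{\T}(u)]\bigr),
\]
with one term for each attainable trajectory labeled $u$, where $s$ is its last state.
For a label $\ell$, define linear maps by
\[
  F_\ell[s,v]=\sum[s',\delta(v,\ell)],\qquad f_\ell[s,v]=\sum\E[\sigma(v,\ell)],
\]
summing over the pairs $(a,s')$ with $p(s,a,s')>0$ and $L(s,a,s')=\ell$. Then
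$F_\ell z_u=z_{u\ell}$, and $f_\ell z_u$ equals $h(u\ell)-\mu_{u\ell}$ times the number
of attainable trajectories labeled $u\ell$.

The spaces $Z_j=\operatorname{span}\{z_u:|u|<j\}$ increase from $Z_0=\{0\}$. Once
$Z_j=Z_{j+1}$, this space is invariant under every $F_\ell$ and contains every $z_u$. By
dimension, this happens for some $j\le m$. By hypothesis, each $f_\ell$ vanishes on
$Z_m$. So $f_\ell z_u=0$ for all $u$ and $\ell$, which is the claim. \qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm}}
We now combine the lemmas.

\begin{proof}
(a) A trace has finitely many rewards. By Lemma~\ref{lem:repair}, each observed trace
is therefore consistent with $\Hy'_n$ at all late updates. So each reward ever paid on
a used transition $e$ lies in $R_n(e)$ from some point on. By~(i), $\min R_n(e)$ and
$\max R_n(e)$ converge to the endpoints of $I_e$, and thus $h_n(e)\to\mu_e$. Unused
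transitions eventually have mean $0$. Hence the hypotheses converge to an SRM with at
most $|\T|$ states and with mean $\mu_w$ at every $w\in W$. Lemma~\ref{lem:long}
completes the proof of~(a).

(b) Suppose that there are finitely many updates, and let $h$ be the means of the last
hypothesis. As $I_w$ has length $2\ec$, Lemma~\ref{lem:accept}(ii) gives $h(w)=\mu_w$.
This number is not preset, so it is the midpoint of two observed rewards (possibly the
same one) at distance at most $2\ec$. If both came from point masses,
Assumption~\ref{ass} would make them equal, and $\mu_w$ would be preset. So some draw
from a continuous distribution equals $\mu_w$ or $2\mu_w-r$, where $r$ is an earlier
reward or a preset number. For each of the countably many draws, these values form a
finite set determined by the past. The event therefore has probability zero. \qed
\end{proof}

\end{document}
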